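\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mfF}{\mathfrak{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Polynomial bounds for coordinate-wise optimization of the Fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fused Lasso can be fitted coordinate-wise if equal coefficients are fused and fused sets are split by maximum-flow computations. H\"ofling, Binder and Schumacher proved that this procedure reaches the global optimum, but their proof allows exponentially many splits. We show that with one extra line search per split, the exact solution is reached after $O(sp^2\kappa\log(p\kappa))$ splits. Here $p$ is the number of coefficients, $s\le p$ is the number of distinct non-zero values in the solution, and $\kappa$ is the condition number of $X^TX$. The bound is uniform over graphs, weights, responses and penalty parameters. For orthogonal designs, and for cut pursuit with merging, the line search is not needed. We also prove linear convergence for every design when the inner iterations are stopped early, and give an accelerated variant that is exact after $O(s\sqrt\kappa\log(p\kappa))$ proximal steps. Some dependence on $\kappa$ is unavoidable for the coordinate-wise procedure: it can need $2^{\Omega(p)}$ splits on the unweighted one-dimensional Fused Lasso.
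\end{abstract}

\section{Introduction}
Penalties of $L_1$ type are a standard way to obtain sparse regression estimates. The Fused Lasso \citep{TSRZK} adds a second such penalty in order to make related coefficients equal. For a graph $\mathcal G=(V,E)$ on $V=\{1,\dots,p\}$ with positive weights, and $\lambda_1,\lambda_2\ge0$, it minimizes
\begin{equation}\label{Eq:FL}
g(\beta)=f(\beta)+\Omega(\beta),\qquad
\Omega(\beta)=\lambda_1\sum_{k=1}^p w_k|\beta_k|+\lambda_2\sum_{(k,l)\in E,\,k<l}w_{kl}|\beta_k-\beta_l|,
\end{equation}
where usually $f(\beta)=\frac12\|y-X\beta\|^2$ with $X\in\R^{n\times p}$.

Since $\Omega$ is not separable, coordinate-wise optimization can stall away from the optimum \citep{FHT}. \citet{HBS} repaired this by fusing equal neighbors and using maximum flows to decide when to split them again. Their main result, Theorem~2, says that this algorithm reaches the global optimum. The proof shows that none of a finite collection of points is visited twice. It gives no rate, its count of these points is at least exponential in $p$, and it requires every inner loop to be run to its limit.

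The same idea underlies cut pursuit \citep{LO,RL} and the active-set method of \citet{KB}, which also terminate finitely. Cut pursuit needs at most $p$ refinements if sets are never merged, but its reduced problem may then grow into the full problem. We know of no polynomial bound for such methods when they both fuse and split and the design is general. Rates are known for some related methods. The one-cut method of \citet{CIW} converges sublinearly, and eventually linearly under structural assumptions that include strict complementarity. The linear rate of \citet{ZGU} involves the pyramidal width of a polytope that depends on the weights. Accelerated proximal gradient methods \citep{BT,XKWG} give approximate solutions, and bounds on the time that proximal gradient steps need to identify the active set depend on a non-degeneracy margin \citep{NSH}. The result closest to ours is that of \citet{FKV}. For non-negative least squares, they prove that active-set methods terminate after a number of steps polynomial in the dimension and a condition measure. We follow their plan of combining a linear rate with a proximity argument.

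In this article we prove such bounds for the Fused Lasso on any graph, with no non-degeneracy assumption. The difficulty is that a set which has just been split off may hit a neighbor after an arbitrarily short move. We show that it can always make a long move together with all coefficients that lie further from zero. We then show that the errors at which splits can occur lie in only $s$ intervals, each short on a logarithmic scale.

Section~\ref{Sec:Alg} presents the algorithm and the upper bounds. Section~\ref{Sec:Lower} gives lower bounds, and Section~\ref{Sec:Disc} discusses what remains open. The proofs are in the appendix.

\section{The Algorithm}\label{Sec:Alg}
We first recall the original algorithm, then introduce the additional moves, and then state the convergence theorem. Throughout, $f$ is convex with an $L$-Lipschitz gradient and $g$ has bounded level sets. For squared error loss we take $L=\lambda_{\max}(X^TX)$, and the level sets are bounded if $\lambda_1>0$ or $X$ has full column rank. We write $g'(\beta;d)$ for the one-sided directional derivative, $\one_S$ for the indicator vector of $S$, and $\Delta(\beta)=g(\beta)-\min g$. Arithmetic is exact.

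\subsection{Fusing and splitting}\label{Sec:Orig}
The \emph{groups} of $\beta$ are the maximal connected sets on which $\beta$ is constant. A group is \emph{active} if its value is not zero. Given a partition of $V$ into sets on which $\beta$ is constant, the \emph{naive algorithm} cycles through the sets and minimizes $g$ over the common value of each. Its cluster points are coordinate-wise minima \citep[Theorem~1]{HBS}. The \emph{inner loop} runs the naive algorithm to such a point, replaces the partition by the groups of that point, and repeats until nothing moves. It therefore ends at a point of the following kind.

\begin{definition}
A point $\beta$ is \emph{balanced} if $g'(\beta;\one_P)=0$ for every active group $P$.
\end{definition}

A \emph{split} at $\beta$ computes the smallest minimizer $N_+$ of $S\mapsto g'(\beta;\one_S)$ and the smallest minimizer $N_-$ of $S\mapsto g'(\beta;-\one_S)$. These are two minimum cut problems, and $N_\pm$ is the union of the sets $F_{i\pm}$ that \citet{HBS} read off from their residual graphs. The new partition $\mfF$ consists of the connected components of $P\cap N_+$, $P\cap N_-$ and $P\setminus(N_+\cup N_-)$, for all groups $P$.

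The \emph{original algorithm} starts with singletons and alternates between the inner loop and a split. We test active and inactive groups together, as is done in the convergence proof of \citet{HBS}. Their implementation postpones the test of the inactive ones.

Stopping the naive algorithm early can destroy convergence. Take one edge, unit weights, $\lambda_1=\lambda_2=1$ and
\[
f(\beta)=\beta_1^2-\beta_1\beta_2+\beta_2^2-3\beta_1-3\beta_2 .
\]
If one coordinate equals $t\in[0,1)$, the best value of the other is $(1+t)/2$. From $\beta=0$ the coordinates thus take the values $\frac12,\frac34,\frac78,\dots$ in turn. They are never equal again, so after finitely many steps there is nothing to fuse or split. The iterates tend to $(1,1)$, whereas the optimum is $(2,2)$.

\subsection{Moving whole layers}
For each non-zero value $v$ of $\beta$, define the \emph{layer}
$\ell_v=\sign(v)\one_{\{k:\,\beta_k/v\ge1\}}$.
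Its \emph{thickness} $\theta_v$ is the distance from $v$ to the next element of $\{0,\beta_1,\dots,\beta_p\}$ in the direction of zero. Then $\beta=\sum_v\theta_v\ell_v$. No coordinate or difference of coordinates has opposite signs in two layers, so
\begin{equation}\label{Eq:Layers}
\Omega\Big(\sum_v\alpha_v\ell_v\Big)=\sum_v\alpha_v\Omega(\ell_v)\qquad\text{whenever all }\alpha_v\ge0 .
\end{equation}
The \emph{steepest layer} is the one with the largest $g'(\beta;\ell)$, with ties broken by a fixed rule.

After a split, the \emph{outward directions} are, for $v\in\{0,\beta_1,\dots,\beta_p\}$,
\[
\one_{\{\beta>v\}}+\one_{\{\beta=v\}\cap N_+}\quad(v\ge0),\qquad
-\one_{\{\beta<v\}}-\one_{\{\beta=v\}\cap N_-}\quad(v\le0).
\]
Each such $d$ satisfies $d_k\beta_k\ge0$ and $(d_k-d_l)(\beta_k-\beta_l)\ge0$ for all $k,l$. Hence a move along $d$ never meets a kink of the penalty:
\begin{equation}\label{Eq:Outward}
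\Omega(\beta+\tau d)=\Omega(\beta)+\tau\Omega(d)\qquad\text{for all }\tau\ge0 .
\end{equation}

\subsection{The complete algorithm and its convergence}\label{Sec:Complete}
\begin{alg}\label{Alg:Main}
Starting from $\beta^{(0)}$, repeat the following round.
\begin{description}
\item[Close.] If $\beta\ne0$, let $\ell$ be its steepest layer and $\theta$ the thickness of $\ell$. If $g'(\beta;\ell)>0$ and $\tau=\theta$ minimizes $g(\beta-\tau\ell)$ on $[0,\theta]$, replace $\beta$ by $\beta-\theta\ell$ and repeat this step.
\item[Split.] Compute $N_+$, $N_-$ and $\mfF$.
\item[Shift.] Among the outward directions and, if $\beta\neq0$, the direction $-\ell$, choose $d$ with the smallest derivative. Put $\nu=-g'(\beta;d)$. If $\nu=0$, stop. Otherwise move to a minimizer of $g(\beta+\tau d)$ over $\tau\ge0$ for an outward direction, or over $\tau\in[0,\theta]$ for $d=-\ell$.
\item[Descend.] Apply any procedure that does not increase $g$.
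\end{description}
\end{alg}

Every repetition of \emph{Close} removes a layer. The first three steps therefore cost one split and at most $p+1$ line searches, and they have no tuning parameter. Shrinking a layer is analogous to an away step of the Frank--Wolfe method \citep{LJJ,GM}.

\emph{Descend} may consist of any number of coordinate-wise sweeps and fusions, including none. If it is the full inner loop started from $\mfF$, every round ends at a balanced point and the next \emph{Close} does nothing. Algorithm~\ref{Alg:Main} is then the original algorithm with one extra line search after each split.

Let $\beta^{(m)}$ be the point after $m$ rounds, let $\Delta_m=\Delta(\beta^{(m)})$, and let $\mathcal B=\{\beta:g(\beta)\le g(\beta^{(0)})\}$. We use the growth condition
\begin{equation}\label{Eq:Growth}
\Delta(\beta)\ge\frac\mu2\operatorname{dist}(\beta,\operatorname{argmin}g)^2\qquad\text{for }\beta\in\mathcal B,
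\end{equation}
where $0<\mu\le L$, and put $\kappa=L/\mu$. For squared error loss with full column rank, \eqref{Eq:Growth} holds with $\mu=\lambda_{\min}(X^TX)$, so that $\kappa$ depends on $X$ alone. For any other $X$ it holds with some $\mu>0$, which may depend on all the data. Indeed, a convex piecewise quadratic function that attains its minimum satisfies $\operatorname{dist}(\beta,\operatorname{argmin}g)\le C(\Delta(\beta)+\Delta(\beta)^{1/2})$ for a constant $C$ \citep{Li}.

\begin{thm}\label{Thm:Main}
Algorithm~\ref{Alg:Main} stops only at a global optimum, and it has the following properties.
\begin{enumerate}[(a)]
\item If $R$ is the $L_1$-diameter of $\mathcal B$, then $\Delta_m\le8pLR^2/m$ for $m\ge1$.
\item Under \eqref{Eq:Growth}, $\Delta_{m+1}\le\big(1-\frac1{16p^2\kappa}\big)\Delta_m$.
\item If all $\beta^{(m)}$ are balanced, the algorithm stops after finitely many rounds. Suppose in addition that \eqref{Eq:Growth} holds and that the optimum $\beta^*$ is unique. Let $s$ be the number of its distinct non-zero values, let $J$ be the number of edges with $\beta_k^*\ne\beta_l^*$, and put $q=\min\{p,2J+2\}$. Then $\beta^*$ is reached after at most
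\begin{equation}\label{Eq:Count}
s\big(1+4pq\kappa\log(2p^3\kappa)\big)
\end{equation}
rounds.
\end{enumerate}
\end{thm}

The bound \eqref{Eq:Count} does not involve the initial error or the size of the smallest jump of $\beta^*$. For a solution with a bounded number of values and jumps it is $O(p\kappa\log(p\kappa))$.

For squared error loss, the infinite inner loop can be replaced by at most $p$ linear systems, as in the minor cycles of \citet{Wolfe}. Consider the relatively open cone on which all coefficients and all edge differences have their current signs. On its closure, $g$ agrees with a convex quadratic function of the values of the active groups. Linear algebra gives either a minimizer of this quadratic or a ray on which it decreases without bound. Move towards the minimizer, or along the ray, until the minimizer or the boundary of the cone is reached. If we stop inside the cone, the point is balanced. Otherwise the number of active groups has dropped, and we repeat. We call this procedure \emph{balancing}. With it, Theorem~\ref{Thm:Main}(c) bounds the total number of arithmetic operations by a polynomial in $n$, $p$ and $\kappa$.

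In two cases the extra line search can be left out.

\begin{thm}\label{Thm:NoShift}
Start at any balanced point.
\begin{enumerate}[(a)]
\item Consider cut pursuit with merging, in which each round splits the groups of the current point and minimizes $g$ over the vectors that are constant on the sets of $\mfF$. The conclusions of Theorem~\ref{Thm:Main} hold for this method.
\item Let $f$ be the squared error loss with $X^TX$ diagonal and invertible. Run the original algorithm, taking the first coordinate step after each split on a set $F\in\mfF$ with the smallest one-sided derivative $g'(\beta;\pm\one_F)$. Then \eqref{Eq:Count} holds with $q=p$. For $X=I$ this is $O(sp^2\log p)$ splits.
\end{enumerate}
\end{thm}

\subsection{An alternative algorithm using accelerated steps}
The argument behind \eqref{Eq:Count} turns any linear rate into exact termination. We apply it to FISTA \citep{BT}, each step of which needs one gradient and one parametric maximum-flow computation \citep{CD,XKWG}.

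\begin{thm}\label{Thm:Fast}
Let $f$ be the squared error loss, let $\beta^{(0)}=0$, and assume \eqref{Eq:Growth} and a unique optimum. In each round, perform $\lceil\log_4(4p^3\kappa)\rceil$ consecutive runs of FISTA with $\lceil4\sqrt\kappa\rceil$ steps each, followed by balancing. Then $\beta^*$ is reached after at most $s$ rounds, that is, after $O(s\sqrt\kappa\log(2p\kappa))$ proximal steps and at most $sp$ linear systems.
\end{thm}

Thus the factor $\log(1/\varepsilon)$ in the usual bound for an $\varepsilon$-solution is replaced by $s\log(2p\kappa)$ for the exact solution. Unlike Algorithm~\ref{Alg:Main}, this method needs $L$ and an upper bound on $\kappa$. One split per round suffices to recognize the optimum.

\subsection{Logistic and Cox regression}
Theorem~\ref{Thm:Main} does not require a quadratic loss. For logistic regression we may take $L=\lambda_{\max}(X^TX)/4$. For the Cox model without ties, the Hessian of the negative log partial likelihood is a sum of at most $n$ covariance matrices of the rows $x_i$ of $X$, so we may take $L=n\max_i\|x_i\|^2$. Both losses are non-negative, so $\mathcal B$ is bounded when $\lambda_1>0$, and part (a) applies. If the Hessian is positive definite on $\mathcal B$, its smallest eigenvalue there can serve as $\mu$ in (b) and (c).

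\section{Worst-case examples}\label{Sec:Lower}
Neither $p$ nor $\kappa$ can be removed from the bound on the number of splits.

\begin{thm}\label{Thm:Lower}
Consider squared error loss with an invertible design, on a chain graph with unit weights. Start the original algorithm at $0$, with or without the extra line search.
\begin{enumerate}[(a)]
\item For every $j\ge1$ there is an instance with $p=12j+1$ that takes $2^{j+2}-4$ splits to reach the optimum. Its data are rational numbers of bit length polynomial in $p$.
\item For every $d\ge1$ there is an instance with $p=3d+1$ and $\kappa\le3$ that takes $d$ splits.
\end{enumerate}
\end{thm}

By (a), there is not even a bound polynomial in $p$ and $\log\kappa$. Exponential examples are known for the methods of Wolfe and of Lawson and Hanson \citep{DHR,DM}, and like them ours rests on a recursive doubling in the manner of Klee and Minty. Those methods release one variable at a time, whereas a split releases every improving set at once. Our construction therefore uses pairs of variables that are improving in alternate rounds, so that they are released together only after a long delay.

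\section{Discussion}\label{Sec:Disc}
We have strengthened the convergence theorem of \citet{HBS} to a linear rate that survives early stopping of the inner loop, and to exact termination after a number of splits polynomial in $p$ and $\kappa$. These are statements about particular methods. Convex quadratic programs were already known to be exactly solvable in polynomial time, and for strictly convex programs the operation count can be made independent of the linear term and the right-hand side \citep{GS}.

Some questions remain. We have not shown that the extra line search can be omitted from the original algorithm for general designs, and we do not claim that the powers of $p$ are optimal. When $p>n$, the constant $\mu$ may depend on the response and the penalties, so the bounds that involve $\kappa$ are no longer uniform in them.

\appendix
\section{Subgradients and the split}
Put $c_k=\lambda_1w_k$ and $c_{kl}=\lambda_2w_{kl}$. The subgradients of $g$ at $\beta$ are the vectors
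\[
\xi_k=\partial_kf(\beta)+t_k+\sum_{l:(k,l)\in E}t_{kl},
\]
where $|t_k|\le c_k$, $|t_{kl}|\le c_{kl}$ and $t_{kl}=-t_{lk}$, with $t_k=c_k\sign\beta_k$ if $\beta_k\neq0$ and $t_{kl}=c_{kl}\sign(\beta_k-\beta_l)$ if $\beta_k\ne\beta_l$. The derivative $g'(\beta;d)$ is the maximum of $\xi^Td$ over these vectors. We write $\xi(S)=\sum_{k\in S}\xi_k$.

Let $U(\beta)$ be the span of the indicator vectors of the active groups. It contains $\beta$ and its layers. For $d\in U(\beta)$ the free variables $t$ cancel from $\xi^Td$. Hence, for every subgradient $\xi$ and every $d'$,
\begin{equation}\label{Eq:Linear}
g'(\beta;d+d')=\xi^Td+g'(\beta;d').
\end{equation}
At a balanced point the subgradients are therefore orthogonal to $U(\beta)$, so \emph{a balanced point $\beta$ minimizes $g$ over $U(\beta)$}.

The next lemma is a form of the link between minimum-norm bases and minimizers of submodular functions \citep{Fuj}.

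\begin{lem}\label{Lem:MinNorm}
Let $\xi$ be the subgradient of smallest Euclidean norm. Then $N_+=\{\xi<0\}$ and $N_-=\{\xi>0\}$. If $F\subseteq N_\pm$ is a union of sets of $\mfF$, then $g'(\beta;\pm\one_F)=-\sum_{k\in F}|\xi_k|$.
\end{lem}
\begin{proof}
If an edge has $\beta_k=\beta_l$ and $\xi_k<\xi_l$, then $t_{kl}=c_{kl}$, since otherwise a small increase of $t_{kl}$ would reduce the norm. In the same way, $t_k=c_k$ if $\beta_k=0$ and $\xi_k<0$.

Let $M=\{\xi<0\}$, and let $F$ be a union of connected components of the sets $P\cap M$, where $P$ ranges over the groups. An edge from $k\in F$ to $l\notin F$ with $\beta_k=\beta_l$ has $\xi_k<0\le\xi_l$. All free variables that occur in $\xi(F)$ are thus at their upper bounds, and $g'(\beta;\one_F)=\xi(F)$. For any $S$,
\[
g'(\beta;\one_S)\ge\xi(S)\ge\xi(M)=g'(\beta;\one_M),
\]
and the second inequality is strict unless $S\supseteq M$. So $N_+=M$. Changing signs gives the claims for $N_-$.
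\end{proof}

From now on $\xi$ denotes this subgradient.

\section{Proof of Theorem \ref{Thm:Main}}
We need two lemmas. The first compares the progress of \emph{Shift} with the size of $\xi$.

\begin{lem}\label{Lem:Shift}
Let $\beta$ be the point at which a round performs its split. Then $\nu\ge0$, and \emph{Shift} lowers $g$ by at least $\nu^2/(2pL)$. For every value $v$, the sums
\[
m_\pm(v)=\sum_{k\in N_\pm,\ \beta_k=v}|\xi_k|
\]
are at most $2\nu$. If $\beta$ is balanced, they are at most $\nu$.
\end{lem}
\begin{proof}
Let $v\ge0$ and $S=\{\beta>v\}$. By \eqref{Eq:Linear} and Lemma~\ref{Lem:MinNorm}, the non-negative outward direction at $v$ has derivative
\begin{equation}\label{Eq:Out}
\xi(S)-m_+(v)\ge-\nu .
\end{equation}
For the largest $v$ the set $S$ is empty, so $\nu\ge0$. By the definition of $\nu$, every layer has derivative at most $\nu$. Since $\one_S$ is a layer or zero, $\xi(S)\le\nu$, and \eqref{Eq:Out} gives $m_+(v)\le2\nu$. If $v>0$, the layer $\ell_v$ has derivative $\xi(S)-m_+(v)+m_-(v)\le\nu$, and \eqref{Eq:Out} gives $m_-(v)\le2\nu$. Changing signs bounds $m_-(v)$ for $v\le0$ and $m_+(v)$ for $v<0$. At a balanced point all layers have derivative zero, and the same argument gives $\nu$ in place of $2\nu$.

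Now let $\nu>0$. By \eqref{Eq:Layers} and \eqref{Eq:Outward}, the penalty is affine on the interval of the line search. The derivative of $\tau\mapsto g(\beta+\tau d)$ is therefore at most $-\nu+pL\tau$ on that interval, because $\|d\|^2\le p$. If $d=-\ell$ and $\theta\le\nu/(pL)$, then \emph{Close} would have removed $\ell$. So the step $\tau=\nu/(pL)$ is always admissible, and it gains at least $\nu^2/(2pL)$.
\end{proof}

The second lemma restricts the errors of balanced points. It does not refer to any algorithm.

\begin{lem}\label{Lem:Window}
Assume \eqref{Eq:Growth} and a unique optimum $\beta^*$. For every balanced $\beta\in\mathcal B\setminus\{\beta^*\}$, one of the $s$ layers of $\beta^*$ has a thickness $\theta$ with
\[
\mu\theta^2/4\le\Delta(\beta)\le Lp^3\theta^2/2 .
\]
\end{lem}
\begin{proof}
Let $r=\|\beta-\beta^*\|$ and write $\beta^*=\sum_{i=1}^s\theta_i\ell_i$. Call a layer thick if $\theta_i>\sqrt2\,r$ and thin otherwise. Let $\pi$ be the sum of $\theta_i\ell_i$ over the thick layers.

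If a thick layer differs at $k$ and $l$, then $|\beta_k^*-\beta_l^*|>\sqrt2\,r$, so $\beta_k\ne\beta_l$. If it is non-zero at $k$, then $|\beta_k^*|>r$, so $\beta_k\ne0$. Every thick layer thus lies in $U(\beta)$, and hence $g(\beta)\le g(\pi)$. In particular $\pi\ne\beta^*$, so there is a thin layer. Let $\theta$ be the largest thickness of a thin layer. Then \eqref{Eq:Growth} gives $\Delta(\beta)\ge\mu r^2/2\ge\mu\theta^2/4$.

Optimality of $\beta^*$ gives $\nabla f(\beta^*)^T\ell_i+\Omega(\ell_i)=0$ for all $i$. By \eqref{Eq:Layers} and the smoothness of $f$,
\[
\Delta(\beta)\le g(\pi)-g(\beta^*)\le\frac L2\|\pi-\beta^*\|^2\le\frac L2\,p\,(s\theta)^2\le\frac{Lp^3\theta^2}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Let $\beta$ be the point at which round $m+1$ performs its split, let $\Delta=\Delta(\beta)\le\Delta_m$, and let $\beta^*$ be the nearest optimum. Convexity and Lemma~\ref{Lem:Shift} give
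\begin{equation}\label{Eq:Key}
\Delta\le\xi^T(\beta-\beta^*)\le2\nu\|\beta-\beta^*\|_1,\qquad
\Delta_{m+1}\le\Delta-\frac{\nu^2}{2pL}.
\end{equation}
In particular, $\nu=0$ implies that $\beta$ is optimal.

(a) By \eqref{Eq:Key}, $\Delta_{m+1}\le\Delta-\Delta^2/(8pLR^2)$. If $\Delta_{m+1}>0$, it follows that $1/\Delta_{m+1}\ge1/\Delta_m+1/(8pLR^2)$. Summing over the rounds proves the claim.

(b) By \eqref{Eq:Growth}, $\|\beta-\beta^*\|_1^2\le2p\Delta/\mu$. So \eqref{Eq:Key} gives $\nu^2\ge\mu\Delta/(8p)$, and the claim follows.

(c) The value of $g$ at a balanced point is its minimum over one of finitely many subspaces. Every completed round lowers $g$ strictly, so the algorithm stops.

For the count, note that now $\beta=\beta^{(m)}$. An active group $P$ on which $\beta^*$ is constant contributes nothing to $\xi^T(\beta-\beta^*)$, because $\xi(P)=0$. Every other active group contains one of the $J$ edges across which $\beta^*$ jumps. Intersect these groups, and the set $\{\beta=0\}$, with $N_+$ and $N_-$. This gives at most $q$ non-empty disjoint sets $B$, and $\sum_{k\in B}|\xi_k|\le\nu$ for each of them by Lemma~\ref{Lem:Shift}. Therefore
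\[
\Delta_m\le\nu\sum_B\max_{k\in B}|\beta_k-\beta_k^*|\le\nu\sqrt q\,\|\beta-\beta^*\|\le\nu\sqrt{2q\Delta_m/\mu},
\]
and \eqref{Eq:Key} yields
\begin{equation}\label{Eq:Rate}
\Delta_{m+1}\le\Big(1-\frac1{4pq\kappa}\Big)\Delta_m .
\end{equation}
By Lemma~\ref{Lem:Window}, every positive $\Delta_m$ lies in one of $s$ fixed intervals whose endpoints have ratio $2p^3\kappa$. By \eqref{Eq:Rate}, each interval contains at most $1+4pq\kappa\log(2p^3\kappa)$ of them. This proves \eqref{Eq:Count}.
\end{proof}

\section{Proofs of Theorems \ref{Thm:NoShift} and \ref{Thm:Fast}}
\begin{proof}[Proof of Theorem \ref{Thm:NoShift}]
(a) The point produced by \emph{Shift} is constant on the sets of $\mfF$, so the minimizer of the reduced problem is at least as good. The sets of $\mfF$ are connected, so each group of this minimizer is a union of them, and the minimizer is balanced. The method is thus an instance of Algorithm~\ref{Alg:Main}.

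(b) We use the decomposition of $g$ into level sets \citep[see][]{CD}. Write $f(\beta)=f(0)+\sum_k(h_k\beta_k^2/2-b_k\beta_k)$, where $0<h_k\le L$. For $t>0$ and $S=\{\pm\beta>t\}$, put
\[
e_t^\pm(\beta)=\sum_{k\in S}(h_kt\mp b_k)+\Omega(\one_S).
\]
Then $g(\beta)=g(0)+\int_0^\infty\big(e_t^+(\beta)+e_t^-(\beta)\big)\,dt$.

Let $\beta$ and $\beta'$ be the points of two successive splits. Exclude the countably many $t$ that occur as the absolute value of a coefficient between them, including at the limits of the naive algorithm. A coordinate step changes $e_t^\pm$ only if the moving set passes the value $\pm t$. The change then equals the derivative of $g$ in the direction of motion at that moment. It is non-positive, because the set is moving towards the minimizer of a convex function. This monotonicity passes to cluster points, where $e_t^\pm$ is locally constant. Hence
\[
D_\pm(t)=e_t^\pm(\beta)-e_t^\pm(\beta')\ge0 .
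\]
At a balanced point $g'(\beta;\pm\one_S)=0$, which gives
\[
e_t^\pm(\beta)=-\sum_kh_k\max\{\pm\beta_k-t,0\}.
\]
So $D_+$ and $D_-$ extend to non-negative $pL$-Lipschitz functions on $[0,\infty)$.

Suppose that the first step starts at the value $v$ with derivative $-\sigma<0$. Lemma~\ref{Lem:MinNorm} gives $\sigma\ge\|\xi\|_\infty$. At the values passed by this step, the decrease of the corresponding $e_t^\pm$ tends to $\sigma$ as $t\to|v|$, and later steps do not undo it. Thus $D_+(|v|)\ge\sigma$ or $D_-(|v|)\ge\sigma$, and
\[
g(\beta)-g(\beta')=\int_0^\infty(D_++D_-)\,dt\ge\frac{\sigma^2}{2pL}.
\]
Also $\Delta(\beta)\le\sigma\|\beta-\beta^*\|_1\le\sigma\sqrt{2p\Delta(\beta)/\mu}$. This proves \eqref{Eq:Rate} with $q=p$, and Lemma~\ref{Lem:Window} gives the count as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Fast}]
After $k$ steps from $\beta$, FISTA has error at most $2L\|\beta-\beta^*\|^2/(k+1)^2$ \citep[Theorem~4.4]{BT}. For $k\ge4\sqrt\kappa$ this is at most $\Delta(\beta)/4$ by \eqref{Eq:Growth}. A round therefore divides the error by at least $4p^3\kappa$. The point $0$ and the end point of every round are balanced, so each of the $s$ intervals of Lemma~\ref{Lem:Window} contains at most one $\Delta_m$. Hence $\Delta_s=0$.
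\end{proof}

\section{Proof of Theorem \ref{Thm:Lower}}
Let $Q(x)=\frac12\|Ax\|^2-b^Tx$ with an invertible $d\times d$ matrix $A$. The \emph{release sequence} of $Q$ starts at $x^0=0$, and $x^{m+1}$ minimizes $Q$ over the vectors $x\ge0$ with support in
\[
W_{m+1}=\{i:\ x_i^m>0\ \text{ or }\ \partial_iQ(x^m)<0\}.
\]
We first show that the original algorithm can simulate any such sequence, and then construct a long one.

\begin{lem}\label{Lem:Embed}
There is an instance as in Theorem~\ref{Thm:Lower}, with $p=3d+1$, on which the number of splits needed to reach the optimum equals the number of steps that the release sequence needs to minimize $Q$ over $x\ge0$.
\end{lem}
\begin{proof}
Call the nodes $1,4,\dots,3d+1$ \emph{separators}, and call $\{3i-1,3i\}$ the $i$th \emph{pair}. Choose $\lambda$ larger than $\|\nabla Q\|_\infty$ on the compact set $\{Q\le0\}$. Put $\lambda_1=3\lambda$, $\lambda_2=\lambda$, $x_i=(\beta_{3i-1}+\beta_{3i})/2$ and
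\[
f(\beta)=Q(x)-8\lambda\sum_{i=1}^dx_i+\frac12\sum_{i=1}^d(\beta_{3i-1}-\beta_{3i})^2+\frac12\sum_{i=0}^d\beta_{3i+1}^2 .
\]
Up to a constant, this is a squared error loss with an invertible design. Let $M$ be the subspace on which the separators vanish and each pair is constant. On $M$ we have $g=Q(x)+8\lambda\sum_i(|x_i|-x_i)$, so $g\le0$ implies $|\partial_iQ|<\lambda$.

Consider a point of $M$ with $x\ge0$ and $g\le0$, and a non-empty set $S$ of nodes with value zero. Then $g'(\beta;-\one_S)>0$, since every node contributes a positive amount and every edge a non-negative one. Removing a separator from $S$ lowers $g'(\beta;\one_S)$ by at least $\lambda_1-2\lambda_2=\lambda$. If $S$ has no separators, a whole pair $i$ contributes $\partial_iQ$ to $g'(\beta;\one_S)$, and a single member of it contributes $\lambda+\partial_iQ/2>0$. It follows that
\begin{enumerate}[(i)]
\item no node with value zero can move alone;
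\item an interval with value zero that begins and ends with a separator cannot move, since it has more separators than pairs;
\item among the nodes with value zero, $N_-$ contains none and $N_+$ contains exactly the pairs with $\partial_iQ<0$.
\end{enumerate}
An active pair with $\partial_iQ=0$ is not split, because moving either member alone has derivative $\lambda$.

By (i) and (ii), the first split takes place at $0$. Suppose that a split takes place at the point of $M$ given by $x^m$. Then $\mfF$ consists of the pairs in $W_{m+1}$ and of intervals as in (ii). The extra line search, if it is used, only raises pairs in $W_{m+1}$. The naive algorithm leaves the intervals at zero. It never ends a step at $x_i<0$, where the derivative would be $\partial_iQ-16\lambda\ne0$. Its cluster points are thus coordinate-wise minima of $Q$ over $x\ge0$ with support in $W_{m+1}$, and the only such point is $x^{m+1}$. Fusing then joins the zero pairs to the intervals and moves nothing. The next split therefore takes place at $x^{m+1}$. Finally, by (iii) and Lemma~\ref{Lem:MinNorm}, the point given by $x^m$ is optimal exactly when $\nabla Q(x^m)\ge0$.
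\end{proof}

We construct the long sequence in a dual, lexicographic form. A \emph{system} consists of $d$ affine inequalities $A_i(z)\ge0$ on $\R^d$ with linearly independent normals. For a set $W$ of them, let $z(W)$ be the point satisfying $W$ that minimizes $|z_1|$, then $|z_2|$, and so on. It is unique, since each stage minimizes an absolute value over a closed interval. By convexity, whether a feasible point equals $z(W)$ depends only on the inequalities of $W$ that are tight at it.

The \emph{run} of the system is given by $W_0=\emptyset$, $z^m=z(W_m)$ and $W_{m+1}=\{i:A_i(z^m)\le0\}$. Its \emph{length} is the first $T$ for which $z^T$ violates no inequality. The run is \emph{regular} if, for $m\le T$, every inequality $i$ that is tight at $z^m$ belongs to $W_m$ and satisfies $z(W_m\setminus\{i\})\ne z^m$.

\begin{lem}\label{Lem:System}
For every $j\ge0$ there is a system in dimension $4j$, with integer coefficients of size $O(5^j)$, whose run is regular and has length $2^{j+2}-4$.
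\end{lem}
\begin{proof}
We use induction on $j$, and also construct an affine function $\phi$ with $(-1)^m\phi(z^m)\ge2$ for $m\le T$ and $\phi(z^T)=2$. For $j=0$ take the empty system and $\phi=2$.

Given a system with a run of even length $T$, add four variables and order the coordinates as $(u,v,r,z,h)$. Replace each old inequality by $A_i(z)+Nr\ge0$, where $N=1+\max_i|A_i(0)|$, and add
\begin{align*}
C_1&=h-\phi(z)+u-1\ge0, & C_3&=r+v-2u+1\ge0,\\
C_2&=\phi(z)-h+u-1\ge0, & C_4&=1-v-2r\ge0 .
\end{align*}
The normals are independent: a vector orthogonal to all of them has $u=0$, then $v=r=0$, then $z=0$ and $h=0$. We claim that the new run is the following, where $0\le m\le T$.
\[
\begin{array}{l|l|l|l}
\text{step}&(u,v,r,z,h)&\text{tight }C_i&\text{violated }C_i\\\hline
m&(0,0,0,z^m,0)&\text{none}&C_1\ (m\text{ even}),\ C_2\ (m\text{ odd})\\
T+1&(0,0,0,z^T,3)&C_1&C_2\\
T+2&(1,0,0,z^T,2)&C_1,C_2&C_3\\
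T+3&(1,0,1,0,\phi(0))&C_1,C_2,C_3&C_4\\
T+4+m&(1,1,0,z^m,\phi(z^m))&\text{all}&\text{none}
\end{array}
\]
The last two columns follow by substitution. In the fourth row all old inequalities are slack, and in the other rows they have their old values at $z$.

We check the transitions. One of $C_1,C_2$ alone can be met by the choice of $h$, so it does not affect $u,v,r,z$. Up to step $T$ it is met by $h=0$, because $\phi$ has changed sign. At step $T+1$ the point $z$ stays at $z^T$, and $C_1$ forces $h=3$. Together, $C_1$ and $C_2$ force $u\ge1$, and $h=\phi(z)$ when $u=1$. This gives step $T+2$. Adding $C_3$ allows $v=0$ and then forces $r=1$, which makes $z=0$ feasible. This gives step $T+3$. With $u=1$, the inequalities $C_3$ and $C_4$ together force $v\ge1$, and $r=0$ when $v=1$. All old inequalities were dropped after step $T+3$, so the old run now starts again. The new length is $2T+4$.

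For regularity, note that each tight inequality belongs to the current set $W$. Removing a tight old inequality changes $z$, by induction. Removing $C_1$ in the second row gives $h=0$. Removing $C_1$ or $C_2$ in a later row gives $u=0$. Removing $C_3$ in the fourth row gives $r=0$, and removing $C_3$ or $C_4$ in the last row gives $v=0$.

Finally, the function $5\phi(z)-4h-2\phi(0)r$ takes the values $5\phi(z^m)$, $-2$, $2$, $-\phi(0)$ and $\phi(z^m)$ in the five rows, so it serves as the new $\phi$. The coefficients of $\phi$ grow by a factor of at most $5$, which gives the bound on their size and on that of the $C_i$ and $N$.
\end{proof}

\begin{lem}\label{Lem:Limit}
Let $z_\varepsilon(W)$ minimize $\sum_i\varepsilon^{2i}z_i^2$ subject to the inequalities in $W$. Then $z_\varepsilon(W)\to z(W)$ as $\varepsilon\downarrow0$.
\end{lem}
\begin{proof}
By the bound of \citet{Hof}, the distance from a point to a non-empty polyhedron is at most a constant times the largest violation of its constraints, and the constant depends only on the constraint matrix. Suppose that the first $i-1$ coordinates converge. Then there are feasible points that share these coordinates with $z_\varepsilon(W)$ and tend to $z(W)$. Comparing objective values gives $\limsup|z_\varepsilon(W)_i|\le|z(W)_i|$. There are also feasible points that share these coordinates with $z(W)$ and lie within $o(1)$ of $z_\varepsilon(W)$. So every limit point of $z_\varepsilon(W)_i$ lies in the closed interval over which $z(W)_i$ minimizes the absolute value, and hence equals $z(W)_i$.
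\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Lower}]
(a) Take the system of Lemma~\ref{Lem:System}. In the variables $\zeta_i=\varepsilon^iz_i$, write it as $a_i^T\zeta\ge b_i$, and let $A$ have columns $a_i$. If $x$ minimizes $Q$ over $x\ge0$ with support in $W$, the optimality conditions show that $\zeta=Ax$ corresponds to $z_\varepsilon(W)$ and that $\partial_iQ(x)=A_i(z_\varepsilon(W))$.

Apply this with $W=W_m$ and small $\varepsilon$. By Lemma~\ref{Lem:Limit}, an inequality violated at $z^m$ has $\partial_iQ(x)<0$, and a slack one has $\partial_iQ(x)>0$ and $x_i=0$. For a tight one, regularity gives $z_\varepsilon(W_m\setminus\{i\})\ne z_\varepsilon(W_m)$, so $x_i>0$. By induction on $m$, the release sequence of $Q$ has the same sets $W_m$ as the run, and it needs $2^{j+2}-4$ steps. Lemma~\ref{Lem:Embed} with $d=4j$ gives the instance.

On each of the supports just determined, Cramer's rule expresses the entries of $x$ and $\nabla Q(x)$ as ratios of polynomials in $1/\varepsilon$ whose integer coefficients have bit length polynomial in $j$. Such a polynomial has constant sign once $1/\varepsilon$ exceeds one plus its largest absolute coefficient. We may therefore take $1/\varepsilon$ to be an integer of polynomial bit length. Then $X$, $\lambda$ and $y$ can also be chosen with polynomial bit length.

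(b) Let $A^TA$ be tridiagonal with diagonal entries $4$ and off-diagonal entries $-1$, and let $b=(1,0,\dots,0)^T$. The leading principal submatrices of $A^TA$ have entrywise positive inverses. By induction, $x^m$ has support $\{1,\dots,m\}$, and for $m<d$ the only negative partial derivative at $x^m$ is $\partial_{m+1}Q$. The sequence thus needs $d$ steps. The eigenvalues of $A^TA$ lie in $[2,6]$. In the instance of Lemma~\ref{Lem:Embed}, the eigenvalues of $X^TX$ are their halves together with $1$ and $2$, so $\kappa\le3$.
\end{proof}

\end{document}
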